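# Q-learning in Electronic Markets: Execution Risk Drives the Spread to One Tick

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-run behaviour of memoryless Q-learning algorithms that use constant learning rates and compete for finitely many orders per period. For any number of algorithms, any price grid, and any discount factors, we prove that, as exploration vanishes, all of them quote the lowest profitable price in almost every period, even when that price is strictly dominated. With logit fills and softmax exploration, the stationary law of prices is, to leading order, a Gibbs distribution in the surplus of liquidity takers. In market making, the tick size therefore caps the long-run rents of Q-learning.

Keywords: Q-learning, Tacit Collusion, Execution Risk, Market Making, Stochastic Stability, Tick Size

> *We should be careful to get out of an experience only the wisdom that is in it [...]*
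>
> Mark Twain, *Following the Equator* (1897)

## 1. Introduction

Much of the evidence for algorithmic collusion comes from one algorithm. In simulations, Q-learning reaches supracompetitive prices in product markets (Calvano et al., 2020; Asker, Fershtman and Pakes, 2021) and in dealer markets (Colliard, Foucault and Lovo, 2022). A simulation cannot tell whether these prices last, and the available long-run theory mostly concerns two players with deterministic rewards. A market maker's reward is not deterministic: her offer is filled, or she earns nothing.

Cartea, Chang and Penalva (2022), henceforth CCP, study a market making game with this execution risk. They show that the tick size bounds the Nash equilibrium offers, so a regulator can cap the rents of any algorithm that learns an equilibrium. Q-learning is their exception. Over finite horizons it gets stuck at offers that are often asymmetric and above every equilibrium. CCP leave its asymptotic behaviour open, and they suggest that its rents may escape any cap set through the tick size.

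We settle this question for constant learning rates. In the long run, the algorithms neither collude nor seek a Nash equilibrium. They all quote one tick above cost. This holds for any number of players with different learning rates, discount factors, and positive initial Q-values. It covers softmax exploration, $\epsilon$-greedy exploration, and no exploration. The fill probabilities may be asymmetric, and they may come from logit demand, mixed logit demand, or price priority with random order arrivals. The expected fraction of periods in which anyone posts another offer is bounded by a power of the average exploration rate. If $\epsilon$-greedy exploration is summable, then from some period onwards the best offer is always one tick.

For logit fills and softmax exploration, we also obtain the exact exponent of the stationary probability of every profile of offers. It is proportional to the surplus that liquidity takers lose at that profile, and it does not depend on the profits of the market makers. Finally, we show that wide spreads can persist for a different reason. If a fill can lose money and exploration is summable, the algorithms converge to the lowest offer that never loses money.

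These results relate to three strands of literature. First, Waltman and Kaymak (2008), Banchio and Mantegazza (2022), and Dolgopolov (2024) identify conditions under which memoryless Q-learners cooperate. Xu and Zhao (2026) prove that the Nash equilibrium is the only stochastically stable outcome for two $\epsilon$-greedy learners in Bertrand-style games. With deterministic rewards, the outcome thus depends on the exploration rule. With execution risk, we find the same outcome for all the standard rules. That outcome also differs from the one reached by algorithms that avoid dominated actions (Bichler, Durmann and Oberlechner, 2024; Nisan and Zerah, 2026).

Second, adaptive sampling is known to be biased against risky actions, which Denrell and March (2001) call the hot stove effect. Dou, Goldstein and Ji (2025) link a bias of this type to collusive trading. Sarin and Vahid (1999) prove that a single greedy learner converges to the action with the best worst-case reward. Their result does not rank profitable offers, because all of them have a worst-case reward of zero. We borrow the observation, used by them and by Xu and Zhao (2026), that greedy play erodes the values of abandoned actions.

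Finally, Robbins (1956) shows that a rule which switches arms after a long run of failures favours the arm that succeeds most often, and Tsetlin (1973) studies games between related automata. We show that Q-learning turns itself into such a rule, with a threshold that is endogenous, unbounded, and disturbed by exploration. Our analysis of the stationary law uses the flow-balance logic of stochastic stability (Young, 1993), and its conclusion resembles the Gibbs law of Blume (1993).

Section 2 presents the model, and Section 3 states the main results. Section 4 applies them to the tick size. Section 5 discusses their scope. The Appendices contain the longer proofs.

## 2. Market making with Q-learning

### 2.1. The stage game

There are $I\ge 2$ players, and each chooses one of $K\ge2$ offers. Offer 1 is the lowest. We write $a=(a_1,\dots,a_I)$ for a profile of offers and $\mathbf 1=(1,\dots,1)$.

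In each period, $N\ge1$ orders arrive. Independently of the others, each order is filled by player $i$ with probability $P_i(a)$, and by nobody with probability $1-\sum_iP_i(a)$. A player without a fill receives zero. A player with at least one fill receives a reward in $[\underline r,\overline r]$, where $\underline r>0$. The law of the rewards depends only on the offers and fills of that period.

**Assumption 1** *Let $P_i^*=P_i(\mathbf 1)$. For all $i$ and $a$:*

*(i) $P_i^*>0$ and $P_i(a)<1$;*

*(ii) if $a_i=1$ and $a\ne\mathbf 1$, then $P_i(a)>P_i^*$;*

*(iii) $\sum_jP_j(a)\le\sum_jP_j^*$.*

In words, no fill is certain, a player at the lowest offer gains when rivals raise theirs, and higher offers do not raise total volume.

The leading example is the logit model

$$P_i(a)=\frac{w_i(a_i)}{S(a)},\qquad S(a)=w_0+\sum_jw_j(a_j),\tag{1}$$

where $w_0\ge0$ and each $w_i$ is positive and strictly decreasing. Mixtures of logit models also satisfy Assumption 1. So does price priority with uniform tie-breaking, if an order trades with a probability in $(0,1)$ that is nonincreasing in the best offer.

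The *CCP game* has tick size $\vartheta=2/K$ and latency parameter $\mu\in(0,\infty)$. It is the case $N=1$, $w_0=0$, $w_i(k)=e^{-\mu k\vartheta}$, in which a fill at offer $k$ pays $k\vartheta$.

### 2.2. Algorithm dynamics

Player $i$ has a learning rate $\gamma_i\in(0,1)$, a discount factor $\delta_i\in[0,1)$, and initial values $Q_{ik}(0)>0$. In period $t$, she picks an offer uniformly with probability $\epsilon_i(t)$. Otherwise, she picks offer $k$ with probability proportional to $e^{\tau_i(t)Q_{ik}(t)}$. The players randomise independently. After posting $k$ and receiving $r_i(t)$, she updates only that value:

$$Q_{ik}(t+1)=(1-\gamma_i)\,Q_{ik}(t)+\gamma_i\Big[r_i(t)+\delta_i\max_\ell Q_{i\ell}(t)\Big].\tag{2}$$

An offer is *greedy* if it has the largest Q-value. The schedules are deterministic, with $\epsilon_i(t)\in[0,1]$ nonincreasing and $\tau_i(t)\in(0,\infty]$ nondecreasing. The value $\tau_i=\infty$ means a uniform choice among greedy offers. We measure exploration by

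$$e_T=\frac1T\Big[1+\sum_{t<T}\sum_i\Big(\epsilon_i(t)+\frac1{\tau_i(t)}\Big)\Big],$$

and we write $\rho_i=1-\gamma_i(1-\delta_i)\in(0,1)$.

## 3. Asymptotic dynamics of Q-learning

### 3.1. Intuition

Each period without a fill multiplies the value of a greedy offer by $\rho_i$. A long enough run of such periods therefore dislodges any offer. When this happens, the sum of the player's non-greedy values falls, and only exploration can raise it again. As exploration fades, these values approach zero.

From then on, one fill of any size puts an offer far ahead of the rest. The player keeps that offer until she goes about $n$ periods without a fill, where $\rho_i^n$ is the size of her other values. This takes roughly $(1-P_i(a))^{-Nn}$ periods. The size of the reward changes $n$ by a bounded amount, whereas the fill probability changes the base of the exponential. Thus, the algorithm ends up maximising the frequency of its fills.

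Two difficulties remain. One, $n$ is random and unbounded, and it differs across players and offers. Two, in the CCP game every symmetric profile gives each player the same fill probability, so the argument does not yet separate the monopoly offer from the lowest offer. We handle the first with a Lyapunov function. We handle the second by following the player who was most recently filled at the lowest offer.

### 3.2. Convergence to the lowest offer

The next proposition is our main result.

**Proposition 1** *Let Assumption 1 hold. There are constants $C,c>0$, which do not depend on the exploration schedules, such that for every $T\ge1$,*

$$\mathbb E\Big[\frac1T\,\#\{t<T:\ a(t)\ne\mathbf 1\}\Big]\le C\,e_T^{\,c}.\tag{3}$$

*In particular, if $\epsilon_i(t)\to0$ and $\tau_i(t)\to\infty$ for all $i$, then the fraction of periods in which every player posts the lowest offer converges to one in mean. The convergence is almost sure if $e_T=O(T^{-\alpha})$ for some $\alpha>0$.*

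Most simulation studies use $\epsilon$-greedy exploration that decays exponentially. For such schedules, the best offer itself converges.

**Proposition 2** *Let Assumption 1 hold, and let $\tau_i\equiv\infty$ and $\sum_t\epsilon_i(t)<\infty$ for all $i$. With probability one, some player posts the lowest offer in all but finitely many periods.*

Both propositions are proved in Appendix A.

### 3.3. The stationary distribution

With constant exploration, the Q-values form a Feller Markov chain on a compact set, so they have at least one stationary law. For logit fills, we identify every such law to leading order.

**Proposition 3** *Let the fill probabilities be given by (1). Suppose that the players share $\gamma$, $\delta$, and a constant $\tau<\infty$, and that $\epsilon_i\equiv0$. Let $\nu_\tau(a)$ be the probability of profile $a$ under any stationary law. Then, as $\tau\to\infty$,*

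$$\nu_\tau(a)=\tau^{-\kappa\,[\ln S(\mathbf 1)-\ln S(a)]+o(1)},\qquad \kappa=\frac{N}{\ln(1/\rho)}.\tag{4}$$

The proof is in Appendix B.

When (1) is derived from random utility, $\ln S(a)$ is the expected surplus of a liquidity taker, up to scale and an additive constant. Hence, (4) is a Gibbs distribution in that surplus, with inverse temperature $\kappa\ln\tau$. It also shows that the polynomial form of the bound in (3) cannot be improved.

## 4. Tick size and the long-run spread

### 4.1. A cap on the rents of Q-learning

**Corollary 1** *In the CCP game, for every $I$, $\mu$, and $\vartheta$:*

*(i) the expected average half-spread paid over $T$ periods is at most $\vartheta+2Ce_T^{\,c}$;*

*(ii) under the conditions of Proposition 2, the quoted half-spread almost surely equals $\vartheta$ from some period onwards;*

*(iii) under the conditions of Proposition 3, the quoted half-spread equals a grid point $h$ with probability $\tau^{-\kappa\mu(h-\vartheta)+o(1)}$.*

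**Proof** Parts (i) and (ii) follow from Propositions 1 and 2, because offers are at most 2. For (iii), the largest value of $S$ among profiles with best offer $h$ is $Ie^{-\mu h}$. □

CCP show that, for $\mu>I/(2(I-1))$, the symmetric Nash offers approach $I/(\mu(I-1))$ as $\vartheta\to0$. The long-run offer of Q-learning approaches zero instead. Indeed, posting two ticks pays at least $2e^{-\mu\vartheta}$ times as much in expectation as posting one, whatever the rivals do. Thus, when $\mu\vartheta<\ln2$, the algorithms converge to a strictly dominated offer.

### 4.2. Fills that can lose money

Now suppose that a fill at offer $k$ pays $k\vartheta-\xi_t$, where $\xi_t$ is the subsequent move in the value of the asset. The $\xi_t$ are bounded, i.i.d., and independent of all other draws. Their essential supremum $\overline\xi$ is below 2 and is not a grid point.

**Proposition 4** *In the CCP game with these rewards, let $\tau_i\equiv\infty$ and $\sum_t\epsilon_i(t)<\infty$ for all $i$. Let $h$ be the smallest grid point above $\overline\xi$. With probability one, the quoted half-spread equals $h$ from some period onwards, and the fraction of periods in which all players post $h$ converges to one.*

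**Proof** Exploration occurs finitely often. Offers above $\overline\xi$ always have positive values. Hence, it suffices to consider greedy play from a table in which these values are positive.

Fix a player and an offer $k$ below $\overline\xi$. Choose $d>0$ such that a fill at $k$ loses at least $d$ with positive probability. Suppose that $k$ is greedy and that the player then goes without a fill for a while. During this run, $Q_k\ge\rho\max_\ell Q_\ell$, so she posts $k$ at least once every $2K$ periods. After a bounded number of periods, all her values are below $\gamma d$. If her next post of $k$ loses at least $d$, then $Q_k$ becomes negative and $k$ is never posted again. This sequence has probability bounded away from zero. By the conditional Borel–Cantelli lemma, $k$ is posted finitely often.

For each $t_0$, couple the process with greedy play on the offers above $\overline\xi$, started from the table at $t_0$. The two agree on the event that no lower offer is posted after $t_0$, and the union of these events has probability one. Propositions 1 and 2 apply to the restricted game, unless it has a single offer, in which case the claim is immediate. □

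The limit depends on the worst possible loss and not on its probability. If $\overline\xi$ is within one tick of 2, then any number of algorithms end up quoting the monopoly offer.

## 5. Discussion and conclusions

Under execution risk, Q-learning discards the offers that can lose money and then maximises the frequency of its fills. The resulting spread can lie on either side of the Nash equilibrium.

### 5.1. Modelling assumptions

Our results need a constant learning rate, and convergence can be very slow when that rate is small. Consider greedy play at a profile $a$ with expected rewards $\pi_i(a)$ and common $\gamma$ and $\delta$. Suppose that, for every $i$, both $Q_{ia_i}$ and $\pi_i(a)/(1-\delta)$ exceed her other values by $d$. By Hoeffding's inequality, the probability of leaving $a$ within $T$ periods is at most $IT\exp(-2d^2(1-\delta)/(\gamma\overline r^2))$. Thus, our results are consistent with the finite-horizon lock-in found by CCP, and they do not apply to the decreasing learning rates of stochastic approximation. We have not optimised the constants in (3).

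The number of orders per period can be arbitrarily large, but it must be finite. If realised rewards are replaced by their expectations, then every profile of the CCP game is absorbing for greedy play from some positive table. This common simplification therefore changes the long-run outcome.

### 5.2. Implications for regulation

When every fill is profitable, the tick size determines the long-run rent of Q-learning. When fills can lose money, it determines only how the worst loss is rounded. A wide spread that survives both entry and a finer grid therefore need not reflect coordination.

### 5.3. Learning with states

If the algorithms condition on a finite public state and $\delta_i=0$, then each state carries a separate copy of our process, and Proposition 2 continues to hold. With $\delta_i>0$, a fill in one state supports the values in other states, and our argument does not apply. That case, which includes the algorithms of Calvano et al. (2020), remains open.

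## Appendix A. Proofs of Propositions 1 and 2

### Appendix A.1. Erosion of abandoned values

Positive constants $C$ and $c$ may change from line to line. They do not depend on $t$, $T$, the threshold $y$ below, or the exploration schedules. All Q-values lie in some interval $(0,\overline Q]$. Let $b>0$ be the smallest of the initial values and the numbers $\gamma_i\underline r$.

For a given player, whose index we often drop, we use the following notation:

- $V$ and $L$ are her largest and second largest values, and $g_k=V-Q_k$ is the *gap* of offer $k$.
- $\Sigma=\sum_kQ_k$ and $Y=\Sigma-V$, so that $L\le Y\le KL$.
- $X=Q_1$, and $x$ is her current probability of posting offer 1.
- $F=\max\{Y,1/\tau\}$ and $\overline\rho=1-(1-\rho)/K$.

A *miss* is a period in which she posts a greedy offer and is not filled. Each greedy offer has probability at least $1/K$. By Assumption 1(i), a miss therefore has conditional probability at least some $p_0>0$ in every period. By (2), an update multiplies the updated value by at least $\rho$, a miss multiplies it by exactly $\rho$, and a fill leaves it at least $b$.

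**Lemma 1** *(a) Posting offer $k$ raises $Y$ by at most $g_k$. A miss lowers $Y$ by $(L-\rho V)^+$.*

*(b) A run of $K+1+\lceil\log_{1/\rho}(V/L)\rceil$ misses lowers $Y$ to at most $\overline\rho\,Y$.*

**Proof** (a) The new $Y$ is at most $\sum_{\ell\ne k}Q_\ell=Y+g_k$. After a miss, it equals $Y+\rho V-\max\{\rho V,L\}$.

(b) No value rises during the run, and at its end all values are at most $\rho L$. Hence, no order statistic rises, and the second largest falls by at least $(1-\rho)L\ge(1-\rho)Y/K$. □

Call a period *$y$-settled* if $F_i\le y$ and $\epsilon_i\le y$ for every $i$.

**Lemma 2** *For $y\in(0,1/2]$, the expected number of periods $t<T$ that are not $y$-settled is at most $Cy^{-C}Te_T$.*

**Proof** At most $Te_T/y$ periods have some $\epsilon_i>y$ or $1/\tau_i>y$. Now fix a player. The expected gap of her offer is at most

$$\epsilon\overline Q+\sum_kg_ke^{-\tau g_k}\le C(\epsilon+1/\tau).$$

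By Lemma 1(a), the expected sum of all increases of $Y$ before $T$ is at most $CTe_T$. Because $Y\ge0$ and $Te_T\ge1$, the same holds for the sum of all decreases.

If $Y>y$, then Lemma 1(b) gives a decrease of at least $(1-\overline\rho)y$ within $m=\lceil C\ln(1/y)\rceil$ periods, with probability at least $p_0^m$. Each period lies in at most $m$ of these windows. Hence, the expected number of periods with $Y>y$ is at most $m+CmTe_T/(p_0^my)$. □

### Appendix A.2. A Lyapunov function

Let $f_i(a)=(1-P_i(a))^N$ be the probability that player $i$ is not filled, and let $f_i^*=f_i(\mathbf 1)$. Let $f_i^+$ be the smallest value of $f_i$ above $f_i^*$, or 1 if there is none. Let

$$f_i^-=\max_{a:\,a_i=1}\Big(1-\sum_{j:\,a_j=1}P_j(a)\Big)^N .$$

This bounds the probability that *nobody* is filled at offer 1 when $i$ posts it. Assumption 1(i)–(ii) and $I\ge2$ give $f_i^-<f_i^*$. Choose $\lambda_i,\lambda_i'>0$ with

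$$f_i^-<\rho_i^{\lambda_i'}<f_i^*<\rho_i^{\lambda_i}<f_i^+.\tag{A.1}$$

For a player and an exponent $\lambda>0$, fix $\Lambda>\lambda$ with $p_0\,\overline\rho^{\,-\Lambda}\ge3$, and define

$$G=\frac\lambda\Lambda\,Y^{-\lambda}\Big(\frac Y\Sigma\Big)^{\Lambda},\qquad \Gamma^\lambda=G\,\mathbb 1\{X<V\}+xX^{-\lambda}.$$

For every $M\ge1$, there is $c>0$ such that

$$X=V\ \text{ or }\ V\le MF\quad\Longrightarrow\quad\Gamma^\lambda\ge cV^{-\lambda}.\tag{A.2}$$

Indeed, if $X=V$ or $\tau V\le M$, then $x\ge e^{-M}/K$. In the remaining case, $X<V$ and $V/M\le Y\le KV$, so $G\ge cV^{-\lambda}$.

Let $\iota(t)$ be the player most recently filled at offer 1 before period $t$. We break ties by index, and we set $\iota(t)=1$ before the first such fill. Define

$$\Gamma(t)=\sum_i\Gamma_i^{\lambda_i}(t)+\Gamma_{\iota(t)}^{\lambda'_{\iota(t)}}(t).$$

We show first that $\Gamma$ is bounded on average, and then that a settled period away from $\mathbf 1$ forces a large expected value of $\Gamma$.

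**Lemma 3** *For every $T\ge1$, $\ \mathbb E\sum_{t<T}\Gamma(t)\le CT$.*

**Proof** *Step 1: a drift inequality.* Fix a player and an exponent $\lambda$. On $0<Y\le\Sigma$, the function $\varphi(Y,\Sigma)=Y^{-\lambda}+G$ is decreasing in both arguments and lies between $Y^{-\lambda}$ and $2Y^{-\lambda}$. Let $\Phi=\min\{\varphi,2X^{-\lambda}\}$, and let $\Phi'$ be its value one period later. We claim that

$$\mathbb E_t\Phi'-\Phi\ge G\,\mathbb 1\{X<V\}-CxX^{-\lambda}.\tag{A.3}$$

If $X=V$, this holds because $x\ge1/K$ and $\Phi'\ge0$. Suppose that $X<V$. Then $X\le Y$ and $\Phi=Y^{-\lambda}+G$.

After a miss, $X$ is unchanged, $Y$ does not rise, and the new sum is at most $\overline\rho\,\Sigma$. Also, $Y\le(1-1/K)\Sigma\le\overline\rho\,\Sigma$. Therefore,

$$\Phi'\ge\varphi(Y,\overline\rho\,\Sigma)=Y^{-\lambda}+\overline\rho^{\,-\Lambda}G.$$

After any post of an offer $k\ne1$, Lemma 1(a) gives $\Phi'\ge(Y+g_k)^{-\lambda}\ge Y^{-\lambda}(1-\lambda g_k/Y)$. In all cases, $\Phi'\ge0$. Let $s_k$ be $(1-\epsilon)$ times the softmax probability of offer $k$. It follows that

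$$\mathbb E_t\Phi'-\Phi\ge2G-Y^{-\lambda}\Big[x+\epsilon+\sum_{k:\,g_k>0}s_k\min\{1,\lambda g_k/Y\}\Big].$$

Here, $\epsilon\le Kx$ and $Y^{-\lambda}\le X^{-\lambda}$. To bound the sum, fix a large constant $A$, and note that $Q_k\le Y$ whenever $g_k>0$.

If $\tau Y\le A$, then $s_k\le e^Ax$ for each term, and (A.3) follows. If $\tau Y>A$, write $u=g_k/Y$. Then $s_k\le e^{-Au}$ and $\Sigma=Q_k+g_k+Y\le(u+2)Y$. The sum is thus at most

$$K\lambda\,\Big(\frac Y\Sigma\Big)^\Lambda\ \sup_{u>0}\,u\,e^{-Au}(u+2)^\Lambda .$$

The supremum tends to zero as $A\to\infty$. For large $A$, this expression is at most $Y^\lambda G$, which again gives (A.3).

*Step 2: summing over spells.* For the term $\Gamma_i^{\lambda_i}$, divide time into spells that end when $i$ is filled at offer 1, and set $f=f_i^*$. For the last term of $\Gamma$, use spells that end when anyone is filled at offer 1. The player $i=\iota(t)$ is constant within such a spell, and we set $f=f_i^-$.

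In both cases, player $i$ starts the spell with $X\ge b$. Each time she posts offer 1, the spell continues with conditional probability at most $f$. By (A.1), $f<\rho^\lambda$ for the relevant exponent $\lambda$.

Let $J$ be the number of times she posts offer 1 in the spell. Conditional on the history at the start of the spell, $\mathbb P(J>j)\le f^j$. After $j$ such posts, $X\ge b\rho^j$. Hence,

$$\mathbb E\sum_{\text{spell}}xX^{-\lambda}=\mathbb E\sum_{\text{spell}}\mathbb 1\{a_i=1\}X^{-\lambda}\le b^{-\lambda}\sum_{j\ge0}(f\rho^{-\lambda})^j\le C.$$

Moreover, up to and including the end of the spell, $\Phi\le2b^{-\lambda}\rho^{-\lambda J}$, which has expectation at most $C$. Sum (A.3) over the spell truncated at a finite length, and let that length grow. This gives $\mathbb E\sum_{\text{spell}}\Gamma^\lambda\le C$. For each term of $\Gamma$, at most $T$ spells start before $T$. □

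### Appendix A.3. Long runs without a fill

**Lemma 4** *For every $\eta\in(0,1)$, there are $M\ge\max_j1/\rho_j$ and $y_0,c>0$ with the following property. Let period $t$ be $y_0$-settled, let $a$ be a greedy profile, and let $i$ be a player. Then there are a player $j$ and an integer $\sigma\ge0$, both known at time $t$, such that:*

*(a) $j=i$, or $P_j(a)=0$, or $\sigma<I$;*

*(b) with conditional probability at least $c\,[(1-\eta)f_j(a)]^\sigma$, profile $a$ is played in periods $t,\dots,t+\sigma-1$ and*

$$V_j(t+\sigma)=\rho_j^\sigma V_j(t)\le MF_j(t+\sigma);$$

*(c) if $\sigma\ge1$, then $\rho_j^\sigma V_j(t)\ge Y_j(t)$.*

**Proof** If some player has zero fill probability at $a$, replace $i$ by that player. Let $D$ consist of $i$ and all players with zero fill probability. Then $f_j(a)=f_i(a)$ for all $j\in D$.

Consider the following scenario. Profile $a$ is played repeatedly, and no player in $D$ is filled. First, the players outside $D$ take one period each, in a fixed order, to fill all orders. Afterwards, each of them is filled at least once in every consecutive block of $m$ periods. Given that $a$ is played, a block meets these requirements with probability at least

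$$f_i(a)^m-\sum_{j\notin D}\big(1-P_i(a)-P_j(a)\big)^{Nm}\ \ge\ \big[\sqrt{1-\eta}\,f_i(a)\big]^m,$$

where $m$ is a large constant.

Let $t+\sigma$ be the first time in this scenario at which some player has $V\le MF$, and let $j$ be the first such player by index. Before that time, every player has $V>MY\ge L/\rho$. Thus, her offer remains strictly greedy after the update, and her $Y$ does not change. This proves (c). It also shows that $\sigma$ is finite, because $V_i$ decays geometrically while $Y_i>0$ stays fixed.

After her first fill, a player outside $D$ always has $V\ge b\rho^{2m+I}$. This exceeds $My_0\ge MF$ if $y_0$ is small. Hence, $j$ has not been filled, and either $j\in D$ or $\sigma<I$. This proves (a). Values evolve deterministically until a player's first fill, so $j$ and $\sigma$ are known at time $t$.

Before $t+\sigma$, every non-greedy offer has a gap of at least $(M-1)F$. Each player therefore deviates from $a$ with probability at most $y_0+Ke^{-(M-1)}$ per period. Choose $M$ large and then $y_0$ small, so that $a$ is played with conditional probability at least $\sqrt{1-\eta}$. Multiplying these probabilities along each sequence of fills in the scenario, and summing over the sequences, gives (b). The opening periods and the last incomplete block affect only $c$. □

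### Appendix A.4. Proof of Proposition 1

Let $y$ be small. Call a period *good* if it is $y$-settled and every player has $X=V\ge\sqrt y$. In a good period, every other offer has a gap of at least $\sqrt y-y$, and $\tau\ge1/y$. Hence, $a(t)\ne\mathbf 1$ with conditional probability at most $Cy$.

We claim that every $y$-settled period that is not good satisfies

$$\sum_{s\ge0}(1+s)^{-3}\,\mathbb E_t\,\Gamma(t+s)\ge c\,y^{-c}.\tag{A.4}$$

If $\mathbf 1$ is a greedy profile, then some player has $X=V<\sqrt y$, and (A.2) gives (A.4). Otherwise, take a greedy profile $a\ne\mathbf 1$ and apply Lemma 4 with the following choice of $i$.

*Case 1: some player has $P_i(a)<P_i^*$.* Choose that player, and put $\lambda=\lambda_j$. By Lemma 4(a), either $\sigma<I$ or $f_j(a)\ge f_j^+$.

*Case 2: $P_i(a)\ge P_i^*$ for all $i$.* By Assumption 1(iii), equality holds for all $i$. By Assumption 1(ii), nobody posts offer 1 in $a$. Choose $i=\iota(t)$, and note that $\iota$ does not change while $a$ is played. If $j=i$, put $\lambda=\lambda_j'$, so that $f_j(a)=f_j^*>\rho_j^\lambda$. If $j\ne i$, then $\sigma<I$, and we put $\lambda=\lambda_j$.

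In both cases, $\Gamma(t+\sigma)\ge\Gamma_j^\lambda(t+\sigma)$ on the event in Lemma 4(b). By (A.1), either $\sigma<I$ or $f_j(a)\rho_j^{-\lambda}\ge1+\zeta$, where $\zeta>0$ does not depend on $\eta$. On the same event, $V_j(t+\sigma)\le\min\{My,\overline Q\rho_j^\sigma\}$. Thus, for any $\theta\in(0,1)$, (A.2) gives

$$\mathbb E_t\,\Gamma(t+\sigma)\ge c\,y^{-\theta\lambda}\Big[(1-\eta)\,f_j(a)\,\rho_j^{-(1-\theta)\lambda}\Big]^\sigma .$$

Fix $\eta$ and $\theta$ so small that the bracket is at least $1+\zeta/2$ whenever $\sigma\ge I$. The right-hand side is then at least $cy^{-c}(1+\sigma)^3$, which proves (A.4).

Sum (A.4) over $t<T$ and apply Lemma 3. The expected number of settled periods that are not good is at most

$$Cy^c\sum_{s\ge0}(1+s)^{-3}(T+s)\le Cy^cT.$$

Together with Lemma 2,

$$\mathbb E\,\#\{t<T:\ t\text{ is not good}\}\le CT\big(y^c+y^{-C}e_T\big).\tag{A.5}$$

Take $y$ to be a sufficiently small positive power of $e_T$. This proves (3) when $e_T$ is small, and otherwise (3) holds after enlarging $C$. If $e_T=O(T^{-\alpha})$, the bound in (3) is summable along $T=2^k$. This gives almost sure convergence along that sequence. The full sequence follows because the count in (3) is nondecreasing in $T$. □

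### Appendix A.5. Proof of Proposition 2

On the event that nobody explores after $t_0$, the process agrees with greedy play started from the table at $t_0$. The union of these events has probability one. We may therefore assume that $\epsilon_i\equiv0$. Then $e_T=1/T$, $F_i=Y_i$, and $Y_i$ is nonincreasing.

*Step 1: the decay of $Y_i$.* Fix $i$ and let $z=T^{-1/\lambda_i'}$. By (A.1), we can choose $\eta$ so that $(1-\eta)f_i^*=\rho_i^{\lambda}$ for some $\lambda<\lambda_i'$. Define good periods with $y$ equal to the power of $1/T$ used after (A.5). Let $B$ be the number of good periods $t<T$ with $Y_i(t)>z$.

Apply Lemma 4 in such a period, with $a=\mathbf 1$. Every player has $V/F\ge y^{-1/2}$. For large $T$, this forces $\sigma\ge I$, and hence $j=i$. By Lemma 4(c), $\rho_i^\sigma\ge z/\overline Q$. Thus, $\sigma\le C\ln T$, and with probability at least $cz^\lambda$ the player reaches $V_i\le MY_i$. By Lemma 1(b), a bounded number of further misses then multiplies $Y_i$ by at most $\overline\rho_i$.

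The nonincreasing process $\ln\max\{Y_i,\overline\rho_iz\}$ can fall by at most $C\ln T$ in total. Counting windows as in Lemma 2 gives

$$\mathbb EB\le Cz^{-\lambda}(\ln T)^2\le CT^{1-c}.$$

If $Y_i(T)>z$, then every period before $T$ is either counted in $B$ or is not good. By (A.5), $\mathbb P(Y_i(T)>z)\le CT^{-c}$. The Borel–Cantelli lemma along $T=2^k$ shows that, almost surely,

$$Y_i(t)\le(t/2)^{-1/\lambda_i'}\quad\text{for all $i$ and all large $t$.}\tag{A.6}$$

*Step 2: the best offer.* Consider the spells between fills at offer 1. By Proposition 1, all of them are finite almost surely. Suppose that (A.6) holds in period $t$ and that nobody posts offer 1 in that period. Let $s\le t$ be the start of its spell, and let $i=\iota(s)$. Then

$$X_i(t)\le Y_i(t)\le(s/2)^{-1/\lambda_i'}.$$

Hence, $i$ has posted offer 1 at least $n_s$ times without ending the spell, where $n_s$ is the least nonnegative integer with $b\rho_i^{n_s}\le(s/2)^{-1/\lambda_i'}$. A spell that starts at $s$ has this property with probability at most $(f_i^-)^{n_s}$. Because $f_i^-<\rho_i^{\lambda_i'}$, this probability is at most $Cs^{-1-c}$, which is summable in $s$. Therefore, only finitely many spells contain such a period. □

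## Appendix B. Proof of Proposition 3

Scale the weights so that $S(\mathbf 1)=1$, and write $S_{-i}(a)=S(a)-w_i(a_i)$. We work with the stationary process indexed by the integers, and we take $b=\gamma\underline r$. Fix a small $\eta>0$, and set

$$y=\tau^{-1+\eta},\qquad g=\tau^{-1+\eta/2},\qquad n=\lfloor(1-2\eta)\log_{1/\rho}\tau\rfloor .$$

Statements hold for large $\tau$, and the constants $C$ and $c$ do not depend on $\eta$. A probability is *negligible* if it decays faster than every power of $\tau$.

**Lemma 5** *Over any interval of $O(\ln\tau)$ periods, and up to a negligible probability, $Y_i\le y$ for all $i$ and the following rule holds:*

*(P) a player who is filled repeats her offer in each of the next $n+I$ periods.*

**Proof** Fix a player, and call a period a *near tie* if $V-L\le g$. Let $m=\lceil(\ln\tau)^2\rceil$. For a large constant $C_1$, consider the $\tau^{C_1}$ periods before a given time. Up to a negligible probability, three statements hold in this interval.

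1. No offer with a gap above $g$ is posted, because each has probability at most $e^{-\tau g}$.
2. At some time, $Y\le y/2$. Indeed, from any table, $C\ln\tau$ consecutive misses achieve this, and they have probability at least $\tau^{-C}$.
3. Every $m$ consecutive near ties include a miss, because each is a miss with conditional probability at least $p_0$.

By statement 1 and Lemma 1(a), $Y$ rises only at near ties, and by at most $g$ at each. Suppose that $Y$ exceeds $y$ after the time in statement 2, and consider the first time it does. At least $y/(2g)\ge m$ near ties lie in between. At the last $m$ of them, $y/2\le y-mg\le Y\le y$. One of these is a miss, which lowers $Y$ by at least

$$(1-\rho)L-g\ \ge\ \frac{(1-\rho)\,y}{2K}-g\ >\ mg .$$

The remaining near ties cannot then lift $Y$ above $y$, a contradiction. Hence, $\mathbb P(Y>y)$ is negligible.

For $n+I$ periods after a fill, the value of the filled offer is at least $b\rho^{n+I}>2y$. When $Y\le y$, that offer is greedy and all others have a gap above $g$. A union bound gives (P). □

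Call period $t$ a *checkpoint* if, for each $j$, player $j$ filled all orders in period $t-I-1+j$. Its *label* is the profile of offers at which these fills occurred. From any state, a checkpoint occurs $I$ periods later with probability at least $c$. Thus, for a constant $R$, a given interval of $Rn$ periods has no checkpoint with probability at most $\tau^{-cR}$.

A *quote* is a pair $(i,k)$ of a player and an offer, and it has weight $w_i(k)$. For a set $B$ of quotes, let $w(B)$ be $w_0$ plus the sum of their weights.

**Lemma 6** *Fix $R$ and let $n\le D\le Rn$. Condition on a history in which period 1 is a checkpoint with label $a$. The probability that (P) holds through period $D$ and that all fills in periods $D-n+1,\dots,D$ are at quotes in $B$ is at most $\tau^\eta\,(w(B)/S(a))^{Nn}$.*

**Proof** Let $\omega_t$ list the quote that fills each order in period $t$, with a symbol of weight $w_0$ for an unfilled order. Let $w(\omega_t)$ be the product of these $N$ weights. Let $Z_s=w(B_s)$, where $B_s$ is the set of quotes in $\omega_{s+1},\dots,\omega_{s+n}$. On sequences of positive probability, the $Z_s$ are bounded above and away from zero.

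Under (P), the denominator in (1) equals $S(a)$ in periods $1,\dots,n$, and it is at least $Z_s$ in period $s+n+1$. Hence, a sequence $\omega$ occurs together with (P) with probability at most

$$S(a)^{-Nn}\prod_{t=1}^Dw(\omega_t)\prod_{s=0}^{D-n-1}Z_s^{-N}\ \le\ C\,S(a)^{-Nn}\prod_{t=D-n+1}^Dw(\omega_t)\ \prod_{s=1}^{D-n}\frac{w(\omega_s)}{Z_s^N}.$$

The last product reads the sequence backwards in time, because $Z_s$ depends only on periods after $s$.

Mark a period $s\le D-n$ if it contains a fill of a player who has none in the next $n$ periods. There are at most $IR$ marked periods, so there are at most $(D+1)^{IR}$ possible sets of marks. Fix that set, and sum over $\omega_1,\omega_2,\dots$ in this order. If $s$ is unmarked, (P) forces $\omega_s$ to use only quotes in $B_s$, so its factor sums to at most one. If $s$ is marked, its factor sums to at most $C$. The final $n$ periods contribute at most $w(B)^{Nn}$. The accumulated prefactor is polynomial in $n$, and hence at most $\tau^\eta$. □

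We now prove the proposition. Let $q(a)$ be the probability that a given period is a checkpoint with label $a$, and let $u(a)=q(a)\,S(a)^{-Nn}$. Then $\max_au(a)\ge c$ and $u(\mathbf 1)\le1$. For a nonempty proper set $A$ of profiles, let $\beta>0$ be the largest value of $S_{-i}(a)$ over all $a\in A$ and $a'\notin A$ that differ only in the offer of some player $i$.

*Step 1: flow out of $A$.* Take $a$, $a'$, and $i$ that attain $\beta$. Start from a checkpoint with label $a$ and all $Y_j\le y$. With probability at least $\frac12(\beta/S(a))^{Nn}$, profile $a$ is played for $n$ periods and $i$ is not filled. Her values are then at most $C\tau^{-1+2\eta}$.

Next, let everyone play greedily while the other players take turns to fill all orders. They keep their offers, and within $C\eta\ln\tau$ periods all values of $i$ are below $1/\tau$. Then let $i$ post $a_i'$ and be filled, and let the players complete a checkpoint. Each period after the first $n$ has conditional probability at least $c$. Therefore, the rate at which consecutive labels pass from $A$ to its complement is at least

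$$\tau^{-C\eta}\,\beta^{Nn}\min_{a\in A}u(a),$$

up to a negligible term.

*Step 2: flow into $A$.* Suppose that a label outside $A$ is followed, within $Rn$ periods, by a label in $A$. Then, in some period, the profile of most recently filled offers enters $A$. Under (P), the players whose offers change in that period had no fill in the previous $n$ periods. All fills in those $n$ periods were therefore at the current quotes of the other players. Call this set of quotes $B$.

Make the changes one player at a time. One of these steps crosses into $A$, and all quotes in $B$ are present at that step. Hence, $w(B)\le\beta$. By Lemma 6 and a union bound over the period and the set $B$, the rate of flow into $A$ is at most

$$\tau^{2\eta}\,\beta^{Nn}\max_{a\notin A}u(a)+2\tau^{-cR}.$$

*Step 3: balance.* By stationarity, the two rates are equal. Order the values of $u$ as $u_1\ge u_2\ge\cdots$, and let $A$ consist of the first $k$ profiles. Because $\beta^{Nn}\ge\tau^{-C}$, we can fix $R$ so large that

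$$u_k\le\tau^{C\eta}\,u_{k+1}+\tau^{-1}\quad\text{for every }k.$$

We know that $u_1\ge c$ and that the smallest value is at most one. For small $\eta$, induction on $k$ therefore gives $\tau^{-C\eta}\le u(a)\le\tau^{C\eta}$ for all $a$.

*Step 4: from labels to offers.* Under (P), the profile played at a checkpoint is its label. Thus, $\nu_\tau(a)\ge q(a)$ up to a negligible term.

Conversely, suppose that $a$ is played in period 0. Under (P), all fills in the previous $n$ periods were at the quotes of $a$, and this set has weight $S(a)$. Apply Lemma 6 from a checkpoint in $[-Rn,-n]$, and sum over its time and label. This gives

$$\nu_\tau(a)\le\tau^{2\eta}\,S(a)^{Nn}\max_{a'}u(a')+2\tau^{-c(R-1)}.$$

For large $R$, the two bounds yield $\nu_\tau(a)=\tau^{O(\eta)}S(a)^{Nn}=\tau^{\kappa\ln S(a)+O(\eta)}$. Letting $\eta\to0$ proves (4). □
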